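\documentclass[11pt,a4paper]{article}

\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{cite}
\usepackage[utf8]{inputenc}
\usepackage{enumerate,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Sph}{\mathbb S}
\DeclareMathOperator{\conv}{conv}
\newcommand*\dist{\mathop{}\!\mathrm{d}}

\title{On the Continuity of Geodesically Convex Functions on Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that geodesically convex functions are locally Lipschitz in the interior of their domain on three classes of locally compact, locally uniquely geodesic metric spaces: topological manifolds, spaces whose geodesics extend without branching, and spaces with extendable geodesics and semiconvex distance functions. This covers all Busemann G-spaces and all locally compact, geodesically complete spaces that are locally $\mathrm{CAT}(\kappa)$ or locally Busemann convex, and it answers for these spaces a question of Brunel and Pansu. No boundedness, semicontinuity or measurability is assumed. For Riemannian metrics, we deduce that continuity holds in regularity $C^{1,1}$, and we show that it can fail for metrics that are $C^{1,\alpha}$ for all $\alpha<1$.
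\end{abstract}

\section{Introduction}

A finite convex function on an open convex subset of $\R^n$ is locally Lipschitz \cite[Theorem 10.4]{rockafellar}. One first bounds the function from above near a point, by enclosing that point in a simplex, and one then turns this bound into a Lipschitz estimate, by extending segments. On smooth Riemannian manifolds, the second step is in \cite{udriste}, and the first one was supplied by Brunel and Pansu \cite{BP}, by means of the implicit function theorem. They leave open the question of what happens in more general metric spaces.

The second step is known to carry over to spaces in which geodesics can be extended, see Lewis, L\'opez-Acedo and Nicolae \cite[Lemma 4.3]{LLN} and Schesler \cite[Proposition 7.6]{schesler}. In both statements, a local bound on the function is a hypothesis. Schesler removes it for locally compact Euclidean buildings \cite[Section 7]{schesler}. We also refer to \cite{innami,BusemannPhadke} for earlier work on convex functions on Busemann's G-surfaces and G-spaces. As far as we know, the first step has not been carried out for general G-spaces, nor for the geodesically complete spaces with curvature bounded above of Lytchak and Nagano \cite{LN}, nor for their Busemann convex analogs studied by Fujioka and Gu \cite{FG2}. Spaces of the last two kinds need not be manifolds, or even polyhedra.

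In this note, we treat all these spaces, as well as all topological manifolds with locally unique geodesics. We show that every point has a neighborhood inside the convex hull of finitely many points, and that these points can be picked in any prescribed dense set. Our arguments are topological, and most of the work concerns spaces in which geodesics branch.

\section{Main result}

Let $(M,\dist)$ be a metric space. Open and closed balls are denoted by $B(x,r)$ and $\bar B(x,r)$. A geodesic is a path $\gamma:[0,1]\to M$ such that $\dist(\gamma(s),\gamma(t))=|s-t|\dist(\gamma(0),\gamma(1))$ for all $s,t$. Thus, geodesics are always minimizing. We sometimes reparametrize them at unit speed.

A set is geodesically convex if it contains every geodesic whose endpoints it contains, and $\conv(F)$ is the smallest geodesically convex set containing $F$ (no closure is taken). A function $f:M\to\R\cup\{\infty\}$ is geodesically convex if $f(\gamma(t))\leq(1-t)f(\gamma(0))+tf(\gamma(1))$ for every geodesic $\gamma$ and every $t\in(0,1)$. Its domain is $f^{-1}(\R)$.

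\begin{definition}\label{def:spaces}
We say that $M$
\begin{itemize}
\item is locally uniquely geodesic if every point has a neighborhood any two points of which are joined by exactly one geodesic of $M$;
\item has extendable geodesics if every point has a neighborhood $U$ such that each nonconstant geodesic with endpoints in $U$ is an initial part of a longer geodesic;
\item is non-branching if two geodesics that agree on $[0,t]$ for some $t>0$ are equal;
\item is locally semiconvex if every point has a neighborhood $U$ for which there are $\alpha\geq1$ and $\lambda\geq0$ such that $s\mapsto\dist(q,\gamma(s))^\alpha+\lambda s^2$ is convex for all $q\in U$ and all unit speed geodesics $\gamma$ in $U$.
\end{itemize}
\end{definition}

For $\alpha=2$, the last notion is that of \cite[Definition 2.4]{FG1}. We can now state our result.

\begin{theorem}\label{thm:Main}
Let $M$ be a locally compact, locally uniquely geodesic metric space that satisfies one of the following conditions:
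\begin{enumerate}[(i)]
\item $M$ is a topological manifold (without boundary);
\item $M$ has extendable geodesics and is non-branching;
\item $M$ has extendable geodesics and is locally semiconvex.
\end{enumerate}
Then every geodesically convex function $f:M\to\R\cup\{\infty\}$ is Lipschitz near each interior point of its domain.
\end{theorem}

Case (i) contains \cite[Theorem 1]{BP} and involves no differentiable structure. Case (ii) contains all G-spaces \cite{busemann}, with no assumption on their dimension. Case (iii), already with $\alpha=1$ and $\lambda=0$, contains all locally compact, locally geodesically complete spaces that are locally $\mathrm{CAT}(\kappa)$ or locally Busemann convex, since short local geodesics of these spaces are minimizing. With $\alpha=p$, it contains the locally compact $p$-uniformly convex spaces with extendable geodesics.

Throughout this section, $M$ is as in Theorem~\ref{thm:Main}. The theorem will follow from the next lemma.

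\begin{lemma}\label{lem:Main}
Let $\Omega\subseteq M$ be open, let $D$ be a dense subset of $\Omega$ and let $x_0\in\Omega$. There is a finite set $F\subseteq D$ such that $\conv(F)$ is a neighborhood of $x_0$.
\end{lemma}

All our statements are trivial at isolated points, which we disregard. Call a ball $B(x_0,R)$ \textit{normal} if $\bar B(x_0,2R)$ is compact and any $p,q\in B(x_0,R)$ are joined by a unique geodesic $\gamma_{p,q}$. All small balls around a given point are normal. A geodesic with endpoints in a ball $B(x,r)$ stays in $B(x,2r)$. Hence, by uniqueness and the Arzel\`a--Ascoli theorem, $\gamma_{p,q}(t)$ is continuous in $(p,q,t)$ for $p,q$ in a normal ball. We write $m(p,q)=\gamma_{p,q}(1/2)$.

We need two preliminary lemmas. The first one is standard (compare \cite[Proposition II.5.12]{BH}).

\begin{lemma}\label{lem:ext}
The space $M$ has extendable geodesics also in case (i). In all three cases, let $B(x_0,R)$ be a normal ball with the extension property of Definition~\ref{def:spaces}. If $p\neq x$ lie in this ball and $\dist(p,x)\leq\ell<R-\dist(x_0,p)$, then $\gamma_{p,x}$ is an initial part of a geodesic of length $\ell$.
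\end{lemma}

\begin{proof}
In case (i), let $\xi:O\to\R^n$ be a homeomorphism with $\xi(x_0)=0$, where $O$ is an open neighborhood of $x_0$ inside a normal ball. Choose $s>0$ with $B(x_0,2s)\subseteq O$ and rescale $\xi$ so that $K=\{|\xi|\leq1\}\subseteq B(x_0,s)$. Let $p\neq x$ be interior points of $K$. The geodesics from $p$ to the points of $\partial K$ contract $\partial K$ within $O$. Since $\partial K$ is not contractible in $O\setminus\{x\}$, one of them passes through $x$, and it extends $\gamma_{p,x}$.

For the second claim, the geodesics of length at most $\ell$ that begin with $\gamma_{p,x}$ stay in $B(x_0,R)$. By the Arzel\`a--Ascoli theorem, there is a longest one. Its length is $\ell$, since otherwise it could be extended.
\end{proof}

From now on, normal balls are also required to have the extension property. The second lemma uses the iterated barycenters of \cite{BP}, with stepsizes that depend on a parameter. Dimension always means covering dimension \cite{engelking}.

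\begin{lemma}\label{lem:approx}
Let $B(x_0,R)$ be a normal ball, let $D$ be dense in it, and let $k\geq0$ and $\varepsilon>0$. There is a finite set $F\subseteq D$ with the following property. For every compact metric space $K$ of dimension at most $k$ and every continuous $u:K\to B(x_0,R/4)$, there is a continuous $v:K\to\conv(F)$ with $\dist(u(s),v(s))<\varepsilon$ for all $s\in K$.
\end{lemma}

\begin{proof}
Let $\delta=\min(\varepsilon,R/4)/(2k+2)$ and choose $F=\{p_1,\ldots,p_N\}\subseteq D\cap B(x_0,R/4)$ so that the balls $B(p_j,\delta)$ cover $B(x_0,R/4)$. Given $u$, the bound on the dimension provides an open cover of $K$ by sets $A_j\subseteq u^{-1}(B(p_j,\delta))$ such that each point belongs to at most $k+1$ of them. Take continuous functions $t_j:K\to[0,1]$, vanishing outside $A_j$, with $\max_jt_j=1$ everywhere. Set
$$b_1(s)=p_1,\qquad b_j(s)=\gamma_{b_{j-1}(s),p_j}(t_j(s)),\quad j=2,\ldots,N.$$
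If $t_j(s)=0$, then $b_j(s)=b_{j-1}(s)$. Otherwise, $\dist(p_j,u(s))<\delta$, so
$$\dist(b_j(s),u(s))\leq\dist(b_{j-1}(s),p_j)+\delta\leq\dist(b_{j-1}(s),u(s))+2\delta.$$
The second alternative occurs for at most $k+1$ indices. By induction, $\dist(b_j(s),u(s))<R/2+(2k+2)\delta\leq3R/4$, so $b_j(s)\in B(x_0,R)$. Therefore, the maps $b_j$ are well defined and continuous, and they take values in $\conv(F)$. Finally, given $s$, pick $j$ with $t_j(s)=1$. Then $b_j(s)=p_j$ and at most $k$ of the later stepsizes are nonzero, so $\dist(b_N(s),u(s))<(2k+1)\delta<\varepsilon$. We take $v=b_N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Main} in case (i)]
Let $B(x_0,R)\subseteq\Omega$ be normal and take $\xi$, $O$ and $K$ as in the proof of Lemma~\ref{lem:ext}, with $K\subseteq B(x_0,R/4)$. Apply Lemma~\ref{lem:approx} to the inclusion of $K$, with $\varepsilon$ small. We obtain a finite $F\subseteq D$ and a continuous $v:K\to\conv(F)\cap O$ with $|\xi\circ v-\xi|\leq1/2$. For $|w|\leq1/2$, the map $z\mapsto w+z-\xi(v(\xi^{-1}(z)))$ sends the closed unit ball to itself. By Brouwer's theorem it has a fixed point, so $\xi^{-1}(w)\in v(K)\subseteq\conv(F)$.
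\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Main} in case (ii)]
Let $B(x_0,R)\subseteq\Omega$ be normal and let $r=R/8$. Cover $B(x_0,2r)$ by balls $B(q_1,r),\ldots,B(q_N,r)$, and let $F$ be given by Lemma~\ref{lem:approx} with $k=N$ and $\varepsilon=r$. Assume, for the sake of contradiction, that some $y\in B(x_0,r)$ is not in $\conv(F)$.

The sphere $\Sigma=\{z:\dist(y,z)=r\}\subseteq B(x_0,2r)$ is compact, and nonempty by Lemma~\ref{lem:ext}. By the same lemma and the absence of branching, each $x\in B(x_0,R)\setminus\{y\}$ determines a unique $\pi(x)\in\Sigma$ such that one of $\gamma_{y,x}$ and $\gamma_{y,\pi(x)}$ is an initial part of the other. Likewise, each $z\in\Sigma$ determines a unique $a(z)\in\Sigma$ with $m(z,a(z))=y$. The maps $\pi$ and $a$ have closed graphs and a compact target, so they are continuous. Moreover, $\pi$ is the identity on $\Sigma$ and $a$ is an involution.

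We construct continuous maps $u_k:\Sph^k\to\Sigma$, for $k=0,\ldots,N$, with $u_k(-s)=a(u_k(s))$. For $k=0$, take any pair $z,a(z)$. Given $u_k$ with $k<N$, let $v:\Sph^k\to\conv(F)$ be its approximation from Lemma~\ref{lem:approx}. The geodesics from $u_k(s)$ to $v(s)$ are shorter than $r$, so they stay in $B(x_0,3r)\setminus\{y\}$. The geodesics from $v(s)$ to a fixed value $v(s_0)$ stay in $\conv(F)\cap B(x_0,6r)$, so they also avoid $y$. Composing these two homotopies with $\pi$, we see that $u_k$ is null-homotopic in $\Sigma$. Thus, $u_k$ extends to the upper hemisphere of $\Sph^{k+1}$, and the rule $u_{k+1}(-s)=a(u_{k+1}(s))$ extends it to the lower one.

By the Borsuk--Ulam theorem, the map $s\mapsto(\dist(q_i,u_N(s)))_{i\leq N}$ from $\Sph^N$ to $\R^N$ takes the same value at two opposite points. So there is $z\in\Sigma$ with $\dist(q_i,z)=\dist(q_i,a(z))$ for all $i$. For some $i$, this distance is less than $r$, which contradicts $\dist(z,a(z))=2r$.
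\end{proof}

In case (iii), the maps $\pi$ and $a$ are no longer available. Instead, we show that the set of points where the desired conclusion fails is stable under reflections, in a suitable sense, and that a nonempty set with this property has interior points. We begin with coordinates in which short geodesics issuing from a given point are almost affine. The idea of using the distances to a finite net as coordinates goes back to Berestovskii \cite{berestovskii}; see also \cite[Section 5]{LN} and \cite[Proposition 2.4]{FG2}. We equip $\R^N$ with the maximum norm $\|\cdot\|$.

\begin{lemma}\label{lem:coord}
In case (iii), every $x_0\in M$ is the center of arbitrarily small normal balls $V$ for which there are $c>0$ and a continuous map $\Phi:M\to\R^N$ such that
\begin{equation}\label{eq:lower}
\|\Phi(a)-\Phi(b)\|\geq c\dist(a,b)\quad\text{for all }a,b\in V
\end{equation}
and, for each fixed $y\in V$,
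\begin{equation}\label{eq:affine}
\|\Phi(y)+\Phi(p)-2\Phi(m(y,p))\|=o(\dist(y,p))\quad\text{as }p\to y.
\end{equation}
\end{lemma}

\begin{proof}
Let $U=B(x_0,R)$ be a small normal ball in which semiconvexity holds with constants $\alpha,\lambda$. Set $\rho=R/3$, $c=\rho^{\alpha-1}/2$ and $L=\alpha(2R)^{\alpha-1}$. Choose $\sigma\in(0,\rho)$ with $2\lambda\sigma\leq c/2$, and then $\delta>0$ with $2L\delta/\sigma\leq c/2$. Cover $U$ by balls $B(q_i,\delta)$ with $q_1,\ldots,q_N\in U$. Let $\varphi_i=\dist(q_i,\cdot)^\alpha$, $\Phi=(\varphi_1,\ldots,\varphi_N)$ and $V=B(x_0,\sigma/2)$. Note that $\Phi$ is $L$-Lipschitz on $U$.

Let $a\neq b$ be in $V$ and let $\ell=\dist(a,b)<\sigma$. Extending $\gamma_{b,a}$ by Lemma~\ref{lem:ext} and reversing it, we get a unit speed geodesic $\gamma:[0,\rho+\ell]\to U$ with $\gamma(\rho)=a$ and $\gamma(\rho+\ell)=b$. Pick $i$ with $\dist(q_i,\gamma(0))<\delta$. The function $h=\varphi_i\circ\gamma$ satisfies $|h(s)-s^\alpha|\leq L\delta$, and $h(s)+\lambda s^2$ is convex. Hence,
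$$\frac{\varphi_i(b)-\varphi_i(a)}{\ell}\geq\frac{h(\rho)-h(\rho-\sigma)}{\sigma}-\lambda(\ell+\sigma)\geq\rho^{\alpha-1}-\frac{2L\delta}{\sigma}-2\lambda\sigma\geq c.$$
This proves \eqref{eq:lower}. It also proves the one-sided estimate
\begin{equation}\label{eq:onesided}
\|\Phi(b)-\Phi(a)\|\leq\frac Lc\max_i\big(\varphi_i(b)-\varphi_i(a)\big)\quad\text{for all }a,b\in V.
\end{equation}

Now, fix $y\in V$ and $0<\tau<\sigma/2-\dist(x_0,y)$. The set $\mathcal G$ of unit speed geodesics $\gamma:[0,\tau]\to M$ starting at $y$ is compact in the uniform topology, and its elements stay in $V$. For $\gamma\in\mathcal G$ and $0<s\leq\tau$, define $w(\gamma,s)\in\R^N$ by
$$w_i(\gamma,s)=\frac{\varphi_i(\gamma(s))-\varphi_i(y)}{s}+\lambda s.$$
This quantity is continuous in $\gamma$, nondecreasing in $s$ and at least $-L$. As $s\downarrow0$, it decreases to a limit $v_i(\gamma)$, which is therefore upper semicontinuous in $\gamma$. Apply \eqref{eq:onesided} to $\gamma(s)$ and $\gamma'(s)$, divide by $s$ and let $s\to0$. This gives
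$$\|v(\gamma')-v(\gamma)\|\leq\frac Lc\max_i\big(v_i(\gamma')-v_i(\gamma)\big).$$
As $\gamma'\to\gamma$, the upper limit of the right hand side is at most $0$. So $v$ is continuous, and Dini's theorem shows that $w(\cdot,s)\to v$ uniformly on $\mathcal G$. Finally, if $0<s=\dist(y,p)\leq\tau$, Lemma~\ref{lem:ext} gives $\gamma\in\mathcal G$ with $\gamma(s)=p$, and
$$\varphi_i(y)+\varphi_i(p)-2\varphi_i(m(y,p))=s\big(w_i(\gamma,s)-w_i(\gamma,s/2)-\lambda s/2\big).$$
This is $o(s)$ uniformly in $\gamma$, which proves \eqref{eq:affine}.
\end{proof}

\begin{definition}
Let $V$ be as in Lemma~\ref{lem:coord}. A locally closed set $Z\subseteq V$ is called reflective if each of its points has a neighborhood $W\subseteq V$ such that, for all $x\in Z\cap W$ and all $p\in W$, there exists $y\in Z$ with $m(p,y)=x$.
\end{definition}

Note that $p$ is not required to lie in $Z$, and that only one of the possibly many reflections of $p$ through $x$ has to lie in $Z$.

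\begin{lemma}\label{lem:reflective}
A nonempty reflective set has nonempty interior in $M$.
\end{lemma}

\begin{proof}
Let $E_k$ be the set of all $y\in V$ such that the left hand side of \eqref{eq:affine} is at most $(c/5)\dist(y,p)$ whenever $p\in V$ and $\dist(y,p)<1/k$. The sets $E_k$ are closed in $V$ and cover $V$. Let $Z$ be nonempty and reflective. Since $Z$ is locally compact, Baire's theorem gives $k\geq1$, $z\in Z$ and $r>0$ with $Z\cap B(z,3r)\subseteq E_k$. Decreasing $r$, we may assume that $2r<1/k$, that $Z\cap\bar B(z,3r)$ is compact and that $W=B(z,3r)$ is as in the definition.

Suppose that there is $p\in B(z,r)\setminus Z$. Let $x$ be a point of $Z$ nearest to $p$, and let $\delta=\dist(p,x)\in(0,r)$. Then $x\in B(z,2r)$, so there is $y\in Z$ with $m(p,y)=x$. Since $\dist(x,y)=\delta$, we have $y\in W$. Reflecting again, we find $p'\in Z$ with $m(y,p')=x$. Both $p$ and $p'$ are at distance $2\delta<1/k$ from $y\in E_k$. So both $\Phi(p)$ and $\Phi(p')$ are within $2c\delta/5$ of $2\Phi(x)-\Phi(y)$. By \eqref{eq:lower}, $\dist(p,p')\leq4\delta/5$, which contradicts the choice of $x$. Hence, $B(z,r)\subseteq Z$.
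\end{proof}

The last ingredient is purely topological. The set $Z$ below is the support of a top-dimensional cycle. That geodesics can be extended within such supports is a known phenomenon in $\mathrm{CAT}(0)$ geometry, see \cite{BKS}.

\begin{lemma}\label{lem:support}
Let $X$ be a nonempty, locally compact, separable metric space of finite dimension. There are an open set $O\subseteq X$ and a nonempty set $Z$, closed in $O$, such that $Z\subseteq G(Z)$ for every map $G:O\to O$ that is properly homotopic to the identity.
\end{lemma}

\begin{proof}
We use sheaf cohomology with compact supports and rational coefficients, denoted by $H_c^*$, and the following standard properties \cite[Chapter II]{bredon}. Proper maps induce pullbacks, which are invariant under proper homotopies. Inclusions of open sets induce extension maps, which commute with these pullbacks, and the cohomology of a directed union of open sets is the direct limit of their cohomologies. Finally, $H^j_c(W)=0$ for $W\subseteq X$ open and $j>\dim X$.

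For $x\in X$, the exact sequence $H^0_c(X)\to H^0_c(\{x\})=\Q\to H^1_c(X\setminus\{x\})$ shows that some open set has nonzero cohomology. Let $n$ be the largest integer such that $H^n_c(O)\neq0$ for some open $O\subseteq X$, and fix a nonzero linear form $\mu$ on $H^n_c(O)$. Call an open set $W\subseteq O$ \textit{null} if $\mu$ vanishes on the image of $H^n_c(W)$. The Mayer--Vietoris sequence
$$H^n_c(W_1)\oplus H^n_c(W_2)\to H^n_c(W_1\cup W_2)\to H^{n+1}_c(W_1\cap W_2)=0$$
shows that finite unions of null sets are null. Passing to the direct limit, the union of all null sets is null. Let $Z$ be its complement in $O$. Then $Z\neq\emptyset$, and an open subset of $O$ is null if and only if it misses $Z$.

Let $G$ be properly homotopic to the identity. Proper maps are closed, so $W=O\setminus G(Z)$ is open. The set $G^{-1}(W)$ misses $Z$, so it is null. If $\beta\in H^n_c(O)$ comes from $H^n_c(W)$, then $\beta=G^*\beta$ comes from $H^n_c(G^{-1}(W))$, whence $\mu(\beta)=0$. Thus, $W$ is null, which means that $Z\subseteq G(Z)$.
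\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Main} in case (iii)]
Let $V\subseteq\Omega$ be given by Lemma~\ref{lem:coord}. It has finite dimension, since $\Phi$ embeds it in $\R^N$. Choose a sequence $(a_j)$ in $D\cap V$ that is dense in $V$, and set
$$C_j=\conv(\{a_1,\ldots,a_j\}),\qquad S=V\setminus\bigcup_{j\geq1}\operatorname{int}C_j.$$
It is enough to show that $S$, which is closed in $V$, is empty.

First, we check that $S$ is reflective. Let $z\in S$, let $B(z,6r)\subseteq V$ be normal, and let $x\in S\cap B(z,r)$ and $p\in B(z,r)$. There are points $x_j\notin C_j$ with $x_j\to x$, and points $p_j\in C_j$ with $p_j\to p$. For large $j$, Lemma~\ref{lem:ext} gives $y_j\in B(z,5r)$ with $m(p_j,y_j)=x_j$. By convexity, $y_j\notin C_j$. Let $y\in\bar B(z,5r)$ be a cluster point of $(y_j)$. Then $m(p,y)=x$ and, since the sets $C_j$ increase, $y\in S$.

Assume that $S\neq\emptyset$. By Lemma~\ref{lem:reflective}, its interior is nonempty, so we can apply Lemma~\ref{lem:support} to $X=\operatorname{int}S$. We obtain sets $Z\subseteq O\subseteq S$. Consider any $z\in Z$ and any $r>0$ such that $B(z,32r)$ is a normal ball contained in $O$. Let $K=\bar B(z,7r)$ and let $\psi:O\to[0,1]$ be continuous, equal to $1$ on $B(z,5r)$ and to $0$ outside $B(z,6r)$. Given a continuous map $g:K\to B(z,9r)$, set $G_t(y)=\gamma_{y,g(y)}(t\psi(y))$ for $y\in K$ and $G_t(y)=y$ for $y\in O\setminus K$. This is a homotopy of maps $O\to O$ starting at the identity, and it is proper because it is stationary outside $K$. Therefore, $Z\subseteq G_1(Z)$, and in particular
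\begin{equation}\label{eq:cover}
\text{every }x\in Z\cap B(z,r)\text{ equals }\gamma_{y,g(y)}(\psi(y))\text{ for some }y\in Z\cap K.
\end{equation}
We use this fact twice.

Let $p\in B(z,r)$ and take $g(y)=m(y,p)$. In \eqref{eq:cover}, the point $x$ then lies on the first half of $\gamma_{y,p}$, so $\dist(y,p)\leq2\dist(x,p)<4r$. Hence, $\psi(y)=1$ and $x=m(y,p)$. This shows that $Z$ is reflective.

By Lemma~\ref{lem:reflective} again, we may now choose $z$ and $r$ so that, in addition, $B(z,r)\subseteq Z$. By Lemma~\ref{lem:approx} in the ball $B(z,32r)$, there are $j\geq1$ and a continuous map $g:K\to C_j$ with $\dist(y,g(y))<r$ for all $y\in K$. For this map, \eqref{eq:cover} forces $\dist(x,y)<r$, so $\psi(y)=1$ and $x=g(y)\in C_j$. Hence, $B(z,r)\subseteq C_j$, which contradicts $z\in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
Let $\Omega$ be the interior of the domain of $f$ and let $x_0\in\Omega$. Let $F$ be given by Lemma~\ref{lem:Main} with $D=\Omega$, and let $A=\max_Ff<\infty$. The set $\{f\leq A\}$ is geodesically convex, so it contains $\conv(F)$, and hence a normal ball $B(x_0,R)$.

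We conclude with the usual argument. Let $a,b\in B(x_0,R/4)$ be distinct. By Lemma~\ref{lem:ext}, $x_0=m(a,a')$ for some $a'\in B(x_0,R)$, so $f(a)\geq2f(x_0)-A$. By the same lemma, $\gamma_{a,b}$ extends to a geodesic of length $R/2$, which ends in $B(x_0,R)$. Convexity along this geodesic yields
\begin{equation}\label{eq:lip}
f(b)-f(a)\leq\frac{2\dist(a,b)}{R}\,(A-f(a))\leq\frac{4(A-f(x_0))}{R}\dist(a,b).
\end{equation}
Exchanging $a$ and $b$ completes the proof.
\end{proof}

The freedom to choose $D$ in Lemma~\ref{lem:Main} lets us extend two more facts of Euclidean convex analysis \cite[Theorems 6.3 and 10.8]{rockafellar}.

\begin{corollary}
Let $M$ be as in Theorem~\ref{thm:Main}.
\begin{enumerate}[(a)]
\item A geodesically convex subset of $M$ has the same interior as its closure.
\item If a sequence $(f_j)$ of geodesically convex functions has a finite limit at each point of a dense subset $D$ of an open set $\Omega$, then it converges uniformly on compact subsets of $\Omega$, and the limit is locally Lipschitz.
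\end{enumerate}
\end{corollary}

\begin{proof}
For (a), call the set $C$ and apply Lemma~\ref{lem:Main} with $\Omega=\operatorname{int}\overline C$ and $D=C\cap\Omega$. For (b), let $x_0\in\Omega$ and let $F\subseteq D$ be given by Lemma~\ref{lem:Main}. There is $A<\infty$ such that, for all large $j$, $f_j\leq A$ on $F$, hence on a fixed normal ball $B(x_0,R)\subseteq\Omega$. Pick $x_1\in D\cap B(x_0,R/8)$. Since $f_j(x_1)$ converges, \eqref{eq:lip} applied in $B(x_1,R/2)$ shows that the $f_j$ eventually share a Lipschitz constant on $B(x_1,R/8)$. This is a totally bounded neighborhood of $x_0$, so convergence on a dense subset of it implies uniform convergence on it.
\end{proof}

The theorem also gives new information on Riemannian manifolds.

\begin{corollary}\label{cor:C11}
On a smooth manifold with a Riemannian metric of class $C^{1,1}$, every geodesically convex function is locally Lipschitz, and differentiable almost everywhere, in the interior of its domain.
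\end{corollary}

\begin{proof}
For such a metric, every point has a neighborhood in which any two points are joined by a unique minimizing geodesic \cite{minguzzi} (see also the survey \cite{SS}). So case (i) applies. Differentiability follows from Rademacher's theorem in charts.
\end{proof}

\section{Beyond unique and extendable geodesics}

We now examine the hypotheses of Theorem~\ref{thm:Main}. Our first example shows that local uniqueness of geodesics cannot be dropped in case (i), and that the regularity in Corollary~\ref{cor:C11} is sharp.

\begin{theorem}\label{thm:sharp}
Let $n\geq2$ and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(t)/t\to\infty$ as $t\to0$. There is a complete $C^1$ Riemannian metric on $\R^n$, whose first derivatives have modulus of continuity $O(\omega)$, that admits a bounded, discontinuous, geodesically convex function.
\end{theorem}

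If $\omega(t)=t\log(1/t)$ for small $t$, this metric is $C^{1,\alpha}$ for all $\alpha<1$. The point is to build a metric on the plane for which no geodesic passes through the origin. A closely related $C^{1,\alpha}$ metric, also obtained by perturbing the flat one on a sequence of annuli, appears in \cite[Section 4]{diameter}, where it produces balls whose diameter is less than twice their radius. We do not claim this phenomenon as new, but we give a complete construction, valid for every $\omega$.

Fix a smooth function $\chi\geq0$, supported in $[1,2]$, with $\int_1^{1.001}\chi>60$. For an integer $\nu$, define on $\R^2=\mathbb C$
$$u_\nu(re^{i\theta})=\nu^{-2}\chi(r)(1+\cos\nu\theta).$$
Let $\Delta$ be the closed disc of radius $3$ centered at $0$. For a continuous function $u\geq0$, let $\dist_u$ be the length distance on $\Delta$ given by the length element $(1+u)|dx|$.

\begin{lemma}\label{lem:annulus}
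For every odd $\nu\geq175$, there is $\varepsilon_\nu>0$ such that, if $u$ is continuous and $u_\nu\leq u\leq u_\nu+\varepsilon_\nu$ on $\Delta$, then $\dist_u(a,b)<\dist_u(a,0)+\dist_u(0,b)$ for all $a,b\in\partial\Delta$.
\end{lemma}

\begin{proof}
Since $\dist_{u_\nu}\leq\dist_u\leq(1+\varepsilon_\nu)\dist_{u_\nu}$ and $\partial\Delta$ is compact, it suffices to treat $u=u_\nu$. Suppose that a shortest path from $a$ to $b$ passes through $0$. It crosses the unit disc, which is flat, along a diameter. Since $\nu$ is odd, one endpoint $z_0=e^{i\theta_0}$ of this diameter satisfies $\cos\nu\theta_0\geq0$. Let $\zeta$ be the half of the path that goes from $0$ through $z_0$, say to $a$. Set $\eta=30/\nu^2\leq10^{-3}$.

There is a ray from $0$ on which $u$ vanishes and which makes an angle $\beta\leq\pi/\nu$ with $a$. Follow it up to radius $2$, then go straight to $a$. The function $u$ vanishes along this competitor, whose length is $2+\sqrt{13-12\cos\beta}\leq3+3\beta^2\leq3+\eta$. Since the Euclidean length of $\zeta$ is at least $3$, it follows that this length is at most $3+\eta$ and that $\int_\zeta u\,|dx|\leq\eta$.

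Let $z=re^{i\theta}$ be a point of $\zeta$ beyond $z_0$, with $1\leq r\leq1.001$ and $|\theta-\theta_0|\leq\pi$. Then $1+|z-z_0|+(3-r)\leq3+\eta$, so
$$4r\sin^2\frac{\theta-\theta_0}{2}=|z-z_0|^2-(r-1)^2\leq2\eta(r-1)+\eta^2\leq\frac{0.09}{\nu^2}.$$
Hence, $\nu|\theta-\theta_0|\leq0.15\pi<1/2$, and $1+\cos\nu\theta\geq1/2$. As $\zeta$ crosses all radii between $1$ and $1.001$ after $z_0$, we get $\int_\zeta u\,|dx|\geq\frac{1}{2\nu^2}\int_1^{1.001}\chi>\eta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $j\geq1$, let $v_j(x)=u_{\nu_j}(4^jx)$, where the odd integers $\nu_j\geq175$ are to be chosen. These functions are supported in the disjoint annuli $4^{-j}\leq|x|\leq2\cdot4^{-j}$. There are constants $A_j$, independent of $\nu_j$, such that
$$\|v_j\|_{C^1}\leq A_j/\nu_j,\qquad|\nabla v_j(x)-\nabla v_j(y)|\leq A_j\min(1/\nu_j,|x-y|).$$
Moreover, $\sup_{t>0}\min(1/\nu,t)/\omega(t)=\sup_{t\leq1/\nu}t/\omega(t)$ tends to $0$ as $\nu\to\infty$. So we can choose $\nu_j$ inductively in such a way that $\|v_j\|_{C^1}\leq2^{-j}$, that $\nabla v_j$ has modulus of continuity $2^{-j}\omega$, and that $v_j\leq\varepsilon_{\nu_i}$ for all $i<j$. With $u=\sum_jv_j$, the metric $(1+u)^2|dx|^2$ on $\R^2$ is complete and has the required regularity.

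Suppose that a nonconstant geodesic passes through $0$ at an interior time. For large $j$, it contains a subarc through $0$ that lies in $4^{-j}\Delta$ and has both endpoints on the boundary of this disc. After dilation by $4^j$, this contradicts Lemma~\ref{lem:annulus}. Therefore, the function equal to $1$ at the origin and to $0$ elsewhere is geodesically convex.

For $n>2$, take the Riemannian product with $\R^{n-2}$ and compose this function with the projection to $\R^2$, which maps geodesics to geodesics.
\end{proof}

Our second example concerns the extension property. Following \cite[Definition 2]{BP}, one may hope that it is enough, for continuity at a point $x$, that the geodesics through $x$ can be extended by a fixed amount. This is false, even in a locally compact $\mathrm{CAT}(0)$ space. Let $M$ be obtained by gluing a half-line to the cone $K=\{(w,z)\in\mathbb C\times\R:|w|\leq z\}$ at its apex $0$. Every geodesic containing $0$ is part of a complete line, made of the half-line and a ray of $K$. Given an unbounded function $h\geq0$ on the unit circle, set $f(ze^{i\theta},z)=zh(e^{i\theta})$ on $\partial K$, and $f=0$ elsewhere. Then $f$ is convex on each of these lines, and it vanishes in the relative interior of every segment of $K$ that is not contained in a ray issuing from $0$. So $f$ is finite and geodesically convex, yet it is unbounded in every neighborhood of $0$. Thus, in case (iii), extendability is needed around the point under consideration, and not only at that point.

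We do not know whether the conclusion of Theorem~\ref{thm:Main} holds in every locally compact, locally uniquely geodesic space with extendable geodesics.

\end{document}
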